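# How Many Types Does the Truth Need? or The Smallest Pure-Strategy Formulation of a Repeated Game

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A player's randomizations can be moved into her type, so that every type plays a pure strategy. Nyarko (1998) showed that the Kalai–Lehrer assumption then confines play to a countable set. I determine how small the type space itself can be made, in repeated games with finite action sets, perfect monitoring, known payoffs and independent types. It cannot always be made countable. In one simple equilibrium the Kalai–Lehrer assumption holds in every equivalent formulation, yet every pure-strategy formulation has atomless types. For an arbitrary behavior strategy I find exactly the largest probability that countably many pure types can carry, and the fewest coin tosses that generate the type. I find the least entropy of the type to within 1.23 bits at every horizon, which settles the growth-rate question of Maniches (2026). Finally, one formulation cannot always be economical at all horizons n together: a loss of order (log n)^k can be guaranteed for all strategies if and only if k > 1.

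JEL Classification Numbers: C72, C73, D83.
Keywords: types, rational learning, Kuhn's theorem, grain of truth, entropy.

## 1. Introduction

Suppose that a game theorist denies that anybody really mixes. Shown a player who appears to toss coins, he replies that the player was born with a type, and that the type dictates a pure strategy. Kuhn's theorem guarantees that this reply is always available. How many types must he be prepared to believe in?

Nyarko (1998) calls such a description of a game *comprehensive*. His Proposition 5.1 constructs one for every game, using a continuum of types. His Proposition 6.4 shows that if a comprehensive formulation obeys the absolute continuity assumption of Kalai and Lehrer (1993), then only countably many plays occur. The types are then countable too, provided that different vectors of types produce different plays. One might hope to drop this proviso by passing to a more economical, equivalent formulation. I show that this is impossible in general, and I determine exactly when it is possible.

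The answer involves an *examiner*, who controls the player's opponents and moves at each date after seeing her current action. He is not a participant in the game. The player's *surprise* along a play is minus the logarithm of the product of the probabilities of her own actions. Her type must be rich enough to account for her surprise against any one examiner. The main finding is that this is essentially the only obstruction, although one type has to serve against all examiners.

For games with finite action sets, perfect monitoring, known payoffs and independent types, the results are these.

(i) Countably many pure types suffice if and only if the surprise is tight, uniformly over examiners. This follows from an exact formula for the number of coin tosses needed to generate the type (Propositions 5.1, 5.2 and 6.1).

(ii) The least entropy of the type lies within 1.23 bits of an explicit integral, whatever the horizon and the numbers of actions (Proposition 5.3). For strategies that react only to the opponents' last move, this gives the linear and square-root terms of its growth (Proposition 6.2).

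(iii) The economical formulation depends on the horizon. Every strategy has a single formulation whose entropy is within a factor of order ψ(n) of the best at each horizon n, up to an additive constant, if and only if $\sum_j 1/\psi(2^j)<\infty$. Here ψ ≥ 1 is any nondecreasing function (Proposition 6.3).

Section 2 gives the leading example and Section 3 discusses earlier work. Section 4 sets out notation, Sections 5 and 6 state the results, and Section 7 concludes. Further examples are in Appendix A, and the proofs are in Appendix B.

## 2. A Leading Example

**Example 2.1:** Add an exit to matching pennies:

| | LEFT | RIGHT | OUT |
|---|---|---|---|
| **TOP** | 1, −1 | −1, 1 | 0, 0 |
| **BOTTOM** | −1, 1 | 1, −1 | 0, 0 |
| **OUT** | 0, 0 | 0, 0 | 0, 0 |

Call a strategy *balanced* if after every history it gives equal probability to the first two actions. Against a balanced strategy every action earns zero in expectation. Any two balanced strategies therefore form a subgame perfect equilibrium, for all discount factors. Say that a player *tosses* when she gives probability 1/2 to each of her first two actions. Compare two equilibria, each with correct beliefs.

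**E1:** Each player tosses until she first plays her own second action. She then stays OUT forever.

**E2:** Both players toss as long as every earlier date has been a mismatch, that is, (TOP, RIGHT) or (BOTTOM, LEFT). They then stay OUT forever.

Four things should be noticed.

a. In both equilibria only countably many plays occur. As a result the Kalai–Lehrer assumption holds in every equivalent formulation.

b. In both, whatever strategy her opponent uses, a player tosses more than k times with probability at most $2^{-k}$. The largest entropy of play that a pure strategy of the opponent can elicit is two bits.

c. E1 has a comprehensive formulation with countably many types. Type k has probability $2^{-k}$ and plays the second action at date k.

d. *In every comprehensive formulation of E2, every type of each player has probability zero.* Suppose a type has positive probability. Answer each of her actions with the mismatching action. After n dates this produces a history along which her own actions have probability $2^{-n}$ under E2. So the type has probability at most $2^{-n}$ for every n, a contradiction.

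The argument in (d) uses an opponent who sees the current action before answering it. By (b), ordinary opponents do not reveal the need for a continuum of types. This is the reason for introducing examiners.

## 3. Comments and Related Literature

Example 2.1 is consistent with Nyarko's Proposition 6.4. It shows that "different plays" in that proposition cannot be weakened to "different pure strategies," as in the informal summary in his introduction, even if the game may be reformulated.

Koller and Megiddo (1996) bound the support of an equivalent mixed strategy by the size of a finite game tree. Neyman and Okada (1999, 2000) measure a strategy by the largest entropy of play that an ordinary opponent can elicit. In E2 their measure is two bits, while the entropy of the type is infinite.

The closest work on entropy is Maniches (2026). He poses the finite-horizon minimization for strategies that react to the opponent's last move. For one two-action strategy he computes the two-period minimum and places the growth rate between 1 and 1.2863 bits per period, leaving its value open. Proposition 6.2 gives the rate for every reactive strategy. In his example the rate is 1, and the total excess is bounded.

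When the player responds only once, the problem is known as minimum entropy coupling. The greedy method for it is due to Kocaoglu et al. (2017), and constant additive guarantees were proved by Li (2021) and Compton (2022). The one-response case of my lower bound appears in Compton et al. (2023) and in Shkel and Yadav (2023). The constant in Proposition 5.3(a), and the estimate of the remaining mass that yields it, are those of Compton et al. What I add there is that the estimate survives unlimited interaction, with no loss from one date to the next, once opponents are replaced by examiners. In the same way, Proposition 5.1 extends the theorem of Knuth and Yao (1976) from a single distribution to a behavior strategy.

Three tools are borrowed. The flows of Section 4 are the realization plans of von Stengel (1996). Lemma 5.1 is an instance of the determinacy argument of Gale and Stewart (1953), and its use resembles greedy methods for series-parallel networks (Bein et al. (1985)). The variance-control argument behind Proposition 6.2 follows McNamara (1983) and its application to feedback coding by Wagner et al. (2020).

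## 4. The Repeated Game and its Formulations

There are finitely many players, at least two, with finite action sets and perfect monitoring. Payoffs are known and types are independent. Logarithms are to base 2.

Fix a player i. Let **H** be the set of finite histories, $h^0$ the null history, and Z the set of plays. Write z(n) for the first n dates of z, and hab for h followed by $a\in A_i$ and $b\in A_{-i}$.

A *flow* is a function $y:\mathbf H\to[0,\infty)$ such that y(hab) does not depend on b and, writing y(ha) for its value,

$$\sum_a y(ha)=y(h).$$

Its *mass* is $|y|=y(h^0)$. Flows are nonincreasing along plays, and I put $y(z)=\lim_n y(z(n))$. If $y\le y'$ are flows, then so is $y'-y$.

A behavior strategy f has the flow x given by $x(h^0)=1$ and $x(ha)=x(h)f(h)(a)$. Every flow of mass one arises in this way. A *plan* is the flow of a pure strategy, that is, a flow s of mass one with values in {0,1}. The set of plans is compact in the product topology.

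**Definition 4.1:** A *purification* of f is a Borel probability q on plans such that $\int s(h)\,dq(s)=x(h)$ for every h.

Purifications exist by Kuhn's theorem (Kuhn (1953), Aumann (1964)). They correspond to comprehensive formulations as follows. With known payoffs, two games are equivalent in Nyarko's sense when each player has the same beliefs about others and the same ex ante behavior strategy, up to realization equivalence. In a comprehensive formulation, the law of the plan chosen by i's type is thus a purification of her ex ante strategy. Conversely, any profile of purifications gives an equivalent comprehensive formulation, with plans as types.

**Definition 4.2:** An *examiner* is a map $\sigma:\mathbf H\times A_i\to A_{-i}$. The set $Z_\sigma$ consists of the plays in which the opponents always play σ(h,a) when the history is h and i's current action is a.

A flow y induces a measure $y_\sigma$ on $Z_\sigma$, which gives mass y(h) to each history consistent with σ and mass y(z) to each $z\in Z_\sigma$. Write $P_\sigma=x_\sigma$. A plan s has s(z) = 1 for exactly one $z\in Z_\sigma$, denoted z(s,σ). Under any purification, z(s,σ) has law $P_\sigma$.

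The *surprise* is $S(z)=-\log x(z)\in[0,\infty]$. Define

$$G(t)=\sup_\sigma P_\sigma(S>t),\qquad \alpha(f)=1-\lim_{t\to\infty}G(t),\qquad L(f)=\int_0^\infty G(t)\,dt. \tag{1}$$

Let Ent(q) be the Shannon entropy of q, taken to be infinite unless q is purely atomic. Let C(f) be the infimum of Ent(q) over purifications. The quantities G, α, L and C depend only on x, so they do not vary across equivalent formulations. In Nyarko's terminology, statements about them obey TIGER.

Finite horizons are a special case. Let $G_n$, $L_n$ and $C_n$ be these quantities for the strategy that follows f for n dates and then plays a fixed action. Its surprise is $S_n=-\log x(z(n))$. For a purification q of f, let $q^{[n]}$ be the law of the plan restricted to the first n dates. Then $\mathrm{Ent}(q^{[n]})\ge C_n(f)$.

## 5. The Smallest Comprehensive Formulation

The results of this section rest on the following alternative.

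**Lemma 5.1:** Let y be a flow and w > 0. Either some plan s satisfies $ws\le y$, or some examiner σ satisfies y(z) < w for all $z\in Z_\sigma$.

### 5.1. Types as Coin Tosses

A *coin-tossing formulation* of f is a Borel map from infinite sequences of fair coin tosses to plans, whose law is a purification of f. Let N be the least k such that the map is constant on all sequences sharing the first k realized tosses. Put N = ∞ if there is no such k.

**Proposition 5.1:** In every coin-tossing formulation of f, for k = 0,1,2,…,

$$\Pr(N\le k)\ \le\ 2^{-k}\min_\sigma\sum_{z\in Z_\sigma}\lfloor 2^k x(z)\rfloor. \tag{2}$$

One formulation attains equality for all k simultaneously.

For a fixed σ the expression in (2) is the Knuth–Yao optimum for sampling $P_\sigma$. So for each k, preparing for all examiners is no harder than preparing for the worst one.

### 5.2. Countability

Say that f *contains a grain* of the plan s if $ws\le x$ for some w > 0. Equivalently, f is realization equivalent to a mixture giving s positive weight.

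**Proposition 5.2:** Under any purification of f, the plans of which f contains a grain have probability at most α(f). These plans include all the atoms. Some purification has atoms of total probability exactly α(f).

In particular, f has a countable purification if and only if α(f) = 1. All its purifications are atomless if and only if α(f) = 0.

### 5.3. Entropy

**Proposition 5.3:** For every behavior strategy f:

**(a)** $L(f)\le C(f)\le L(f)+(1+\log e)/2$. The last constant is less than 1.23.

**(b)** If every probability used by f is zero or an integer power of 1/2, then C(f) = L(f).

**(c)** If each $P_\sigma$ is carried by at most M plays, then $C(f)\le\log M+\log e$. In particular, $C_n(f)\le n\log|A_i|+\log e$ for every f and n.

## 6. Rational Learning and the Growth of the Type Space

### 6.1. The Kalai–Lehrer Assumption

Nyarko's condition (KL-T) requires that, for almost every vector of types, the true law of play be absolutely continuous with respect to each player-type's belief about play. Let $f_i$ be player i's ex ante behavior strategy. Beliefs are *correct* if every other player's belief about i is realization equivalent to $f_i$, for each i.

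**Proposition 6.1:** **(a)** A game has an equivalent comprehensive formulation with countable type spaces if and only if $\alpha(f_i)=1$ for every i.

**(b)** Suppose beliefs are correct. Over all equivalent comprehensive formulations, the largest probability that every player's belief contains a grain of each opponent's true plan is $\prod_i\alpha(f_i)$.

**(c)** Every formulation equivalent to E2 has correct beliefs and optimizing players, and obeys (KL-T). Nevertheless $\alpha(f_i)=0$ for both players.

Example 8.1 shows that the uniformity in the definition of α is also needed. Countable play against each examiner separately is not enough.

### 6.2. Reactive Strategies

Let W(·|b) be a mixed action for each $b\in A_{-i}$. The *reactive strategy* f plays a fixed action at date 1, and afterwards plays W(·|b) when the opponents last played b. Let $c_n(W)=C_{n+1}(f)$ be the least entropy for n responses. Put

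$$\eta=\max_b \mathrm{Ent}(W(\cdot|b)).$$

Among the b attaining this maximum, let u and l be the largest and smallest standard deviations of $-\log W(a|b)$, where a is drawn from W(·|b).

**Proposition 6.2:** As n → ∞,

$$c_n(W)=n\eta+(u-l)\sqrt{2n/\pi}+o(\sqrt n).$$

Maniches's example has the rows (1/4, 3/4) and (1/2, 1/2), so η = 1. Here Proposition 5.3 gives the sharper statement $n\le c_n(W)\le n+\log e$ for all n. Example 8.2 computes $c_n(W)$ exactly in a case where the square-root term is present.

### 6.3. One Formulation for All Horizons

So far the formulation could be chosen with the horizon in mind. Suppose instead that one formulation is to be judged at every horizon.

**Proposition 6.3:** Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing.

**(a)** Suppose $\sum_{j\ge0}1/\psi(2^j)<\infty$. There is a constant K, depending only on ψ and $|A_i|$, such that every f has a purification q with

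$$\mathrm{Ent}(q^{[n]})\le K\,[\,1+\psi(n)\,C_n(f)\,]\quad\text{for all } n. \tag{3}$$

**(b)** Suppose the series diverges. There is a balanced strategy f in the game of Example 2.1 such that (3) fails for every purification q and every K.

For $\psi(n)=(\log(n+2))^k$ the critical exponent is k = 1, and (3) can fail at that exponent.

## 7. Conclusion

With pure types, the Kalai–Lehrer assumption limits the number of plays. The number of types is governed by something else, namely the surprise that an examiner can extract. That quantity does not depend on the formulation. It determines exactly whether the truth can be countable, and determines its least entropy to within a constant, which I do not claim is the best possible. The choice of formulation still depends on the beholder: observers who care about different horizons may have no economical formulation in common.

## 8. Appendix A: Examples

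**Example 8.1** *(Uniformity is needed)*: In the game of Example 2.1, let the row player stay OUT through the first date m at which her opponent does not play OUT. She then tosses m times and stays OUT forever. Each $P_\sigma$ is carried by finitely many plays. But the examiner who first enters at date m obtains S = m. Hence G ≡ 1, and every purification is atomless. ■

**Example 8.2** *(An exact value at every horizon)*: Let W have the two rows

$$(1/4,\,1/4,\,1/4,\,1/4,\,0)\quad\text{and}\quad(1/2,\,1/8,\,1/8,\,1/8,\,1/8).$$

Against every examiner, the n responses have entropy exactly 2n. The first row adds 2 to the surprise, and the second adds 1 or 3 with equal probability. So the surprise minus 2n is a simple random walk observed after at most n steps.

Let $M_n$ be the maximum of this walk over steps 0,…,n. No examiner makes the surprise exceed 2n + t with probability greater than $\Pr(M_n>t)$. This probability is attained by using the second row until the walk exceeds t, and the first row afterwards. Proposition 5.3(b) gives

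$$c_n(W)=2n+\mathbb E M_n. \qquad ■$$

## 9. Appendix B: Proofs

**Proof of Lemma 5.1:** Let $B_0=\{h:y(h)<w\}$. Let $B_{r+1}$ consist of $B_r$ and of all h such that for every a there is a b with $hab\in B_r$. Put $B=\bigcup_r B_r$.

If $h^0\in B$, an examiner can lower the index r at each date until the history lies in $B_0$. Then y(z) < w on $Z_\sigma$.

If $h\notin B$, then y(h) ≥ w. Since $A_i$ is finite, there is also an action a with $hab\notin B$ for all b. So if $h^0\notin B$, choosing such actions defines a plan s with $ws\le y$. ■

**Proof of Proposition 5.1:** Fix σ and k. For $z\in Z_\sigma$, the event that N ≤ k and z(s,σ) = z is a union of cylinders of k tosses. Its probability is a multiple of $2^{-k}$ and is at most x(z). Summing over z gives (2).

For equality, start from the flow x and proceed in stages k = 0,1,2,…. At stage k, subtract flows of the form $2^{-k}s$, with s a plan, for as long as the remainder stays nonnegative. Each stage is finite. Let $y_k$ be the remainder after stage k.

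By Lemma 5.1 there is a σ with $y_k(z)<2^{-k}$ on $Z_\sigma$. Since $x(z)-y_k(z)$ is a multiple of $2^{-k}$,

$$x(z)-y_k(z)=2^{-k}\lfloor 2^kx(z)\rfloor\qquad\text{for all } z\in Z_\sigma .$$

Each subtracted plan contributes to exactly one $z\in Z_\sigma$. So the total weight subtracted through stage k is at least the right side of (2).

The subtracted weights are nonincreasing powers of 1/2 with sum at most one. Laying them end to end in [0,1] assigns disjoint cylinders to the subtracted plans, with a cylinder of k tosses for each plan of stage k. Map each cylinder to its plan.

The remaining sequences have probability $|y_\infty|$, where $y_\infty=\lim y_k$. If this is positive, the coin measure conditioned on them is atomless. It can therefore be mapped onto a purification of the flow $y_\infty/|y_\infty|$. The resulting formulation attains (2) for all k. ■

**Proof of Proposition 5.2:** Let q be a purification. If $2^{-t}s\le x$, then $S(z(s,\sigma))\le t$ for every σ. Hence

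$$q\{s:2^{-t}s\le x\}\le 1-G(t). \tag{4}$$

Letting t → ∞ gives the first assertion. The second holds because $q(\{s\})\,s\le x$.

Now use the optimal formulation of Proposition 5.1. If k ≥ t and $x(z)\ge2^{-t}$, then $2^{-k}\lfloor 2^kx(z)\rfloor\ge(1-2^{t-k})x(z)$. So

$$\Pr(N\le k)\ge(1-2^{t-k})(1-G(t)).$$

Let k → ∞ and then t → ∞ to get $\Pr(N<\infty)\ge\alpha(f)$. Whenever N < ∞, the plan drawn is an atom. ■

**Proof of Proposition 5.3: (a)** By (4), $q\{s:-\log q(\{s\})>t\}\ge G(t)$. Integrating over t gives Ent(q) ≥ L(f).

For the upper bound assume L(f) < ∞. Then G(t) → 0, and every $P_\sigma$ is purely atomic. Starting from x, repeatedly subtract a flow $w_js_j$, where $s_j$ is a plan and $w_j$ is as large as a nonnegative remainder allows. Stop if no positive weight is possible. The maximum exists by compactness, and the $w_j$ are nonincreasing.

Fix t ≥ 0 and put $w=2^{-t}$. Let y be the remainder after the finitely many steps with $w_j\ge w$, and let m(t) = |y|. Lemma 5.1 gives a σ with y(z) < w on $Z_\sigma$. Since $y_\sigma\le P_\sigma$ is purely atomic,

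$$m(t)=\sum_{z\in Z_\sigma}y(z). \tag{5}$$

If $z\in Z_\sigma$ and x(z) ≥ w, then something has been subtracted at z, and the amount is at least w. Thus

$$y(z)\le\min\{w,\,x(z)-w\}\le\min\{w,\,x(z)/2\}.$$

For other z, use y(z) ≤ x(z).

Let Δ ≥ 0 be an independent random variable with $\Pr(\Delta>v)=\min\{2^{-v},1/2\}$ for v ≥ 0. Its mean is (1 + log e)/2. The bounds just obtained say that $y(z)\le x(z)\Pr(\Delta>t-S(z))$. By (5),

$$m(t)\le \mathbb E\,G(t-\Delta),$$

where G = 1 on the negative reals. So m(t) → 0. The weights $w_j$ therefore sum to one and define a purification. Its entropy is at most

$$\sum_jw_j\log(1/w_j)=\int_0^\infty m(t)\,dt\le L(f)+\mathbb E\Delta .$$

**(b)** Here S is an integer or infinite, and the right side of (2) equals 1 − G(k). The optimal coin-tossing formulation has $\mathbb EN=\sum_{k\ge0}G(k)=L(f)$. The plan drawn has probability at least $2^{-N}$, so its entropy is at most $\mathbb EN$.

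**(c)** Here $G(t)\le M2^{-t}$, so the construction in (a) applies. By (5), $m(t)\le\min\{1,M2^{-t}\}$, whose integral is log M + log e. At horizon n one may take $M=|A_i|^n$. ■

**Proof of Proposition 6.1:** A type of positive probability chooses a plan that is an atom. Parts (a) and (b) therefore follow from Proposition 5.2, the correspondence in Section 4, and the independence of types.

For (c), the examiner who always mismatches obtains S = ∞ almost surely, so α = 0. Beliefs do not change under reformulation, and against a balanced belief every strategy is optimal.

It remains to check (KL-T). Let $x_j$ be the flow of $f_j$, and $x_j^{\tau_j}$ the flow of type $\tau_j$ in an equivalent formulation. For almost every vector of types, play lies almost surely in the countable set of z with $\prod_jx_j(z)>0$. The true probability of such a z is $\prod_jx_j^{\tau_j}(z)$. Type $\tau_i$ assigns it probability $x_i^{\tau_i}(z)\prod_{j\ne i}x_j(z)$, which is positive whenever the true probability is. ■

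**Proof of Proposition 6.2:** Let $X_m$ be the surprise of the m-th response, minus η. These variables are bounded in absolute value by some K > 0. Given the past and the examiner's choice b, $X_m$ has mean $-d_b\le0$. When $d_b=0$, its variance lies in $[l^2,u^2]$. Put

$$Y_n=n^{-1/2}\sum_{m\le n}X_m,\qquad \Gamma_n(t)=\sup_\sigma P_\sigma(Y_n>t).$$

By Proposition 5.3(a),

$$\frac{c_n(W)-n\eta}{\sqrt n}=\int_0^\infty\Gamma_n(t)\,dt-\int_{-\infty}^0(1-\Gamma_n(t))\,dt+O(n^{-1/2}). \tag{6}$$

*Step 1: the limit of $\Gamma_n$ when l > 0.* With Φ the standard normal distribution function, define

$$F(\xi)=\frac{2u}{u+l}\Phi(\xi/u)\ \ \text{for }\xi\le0,\qquad F(\xi)=1-\frac{2l}{u+l}\Phi(-\xi/l)\ \ \text{for }\xi>0 .$$

Let γ(ξ) = u for ξ ≤ 0 and γ(ξ) = l for ξ > 0. Then F is twice continuously differentiable, with $F''=-\xi F'/\gamma^2$. The function $V(\xi,r)=F(\xi/\sqrt r)$ satisfies $V_r=\gamma^2V_{\xi\xi}/2$.

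Fix ε > 0. For $r\in[\varepsilon,1+\varepsilon]$, the explicit formulas show that $V_r$ and $V_{\xi\xi}$ are Lipschitz and that $V_{\xi\xi}^2$ is at most a constant times $V_\xi$. By Taylor's theorem, uniformly for r and r − 1/n in this range,

$$\mathbb E\,V\!\left(\xi+\tfrac{X_m}{\sqrt n},\,r-\tfrac1n\right)-V(\xi,r)=-\frac{d_bV_\xi}{\sqrt n}+\frac{(\mathbb EX_m^2-\gamma(\xi)^2)V_{\xi\xi}}{2n}+O(n^{-3/2}),$$

where expectations are conditional on the past and b.

If $d_b=0$, the second term on the right is nonpositive, because $V_{\xi\xi}$ has the sign of −ξ. It vanishes when the examiner picks a row of entropy η and standard deviation γ(ξ). If $d_b>0$, the second term is at most

$$K_1\sqrt{V_\xi}/n\le d_bV_\xi/\sqrt n+K_1^2/(4d_bn^{3/2})$$

for some constant $K_1$. So every choice gives an expected increment at most $O(n^{-3/2})$, and one choice gives an increment of absolute value $O(n^{-3/2})$. Summing over the n responses,

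$$\sup_\sigma\mathbb E\,V(Y_n-t,\varepsilon)\to V(-t,1+\varepsilon).$$

For any ζ > 0 and all small ε, we have $V(\xi-\zeta,\varepsilon)-\zeta\le 1_{\{\xi>0\}}\le V(\xi+\zeta,\varepsilon)+\zeta$ for all ξ. Since F is continuous, $\Gamma_n(t)\to F(-t)$.

*Step 2: the case l = 0.* Add to each $X_m$ an independent fair noise ±β, and let the examiner observe past noise. Call the resulting supremum $\Gamma_n^\beta$. Step 1 applies to it, with $l^2+\beta^2$ and $u^2+\beta^2$ in place of $l^2$ and $u^2$. Conditional on the noise such an examiner is an ordinary examiner, so Chebyshev's inequality gives

$$\Gamma^\beta_n(t+\zeta)-\beta^2/\zeta^2\le\Gamma_n(t)\le\Gamma^\beta_n(t-\zeta)+\beta^2/\zeta^2 .$$

Let n → ∞, then β → 0, then ζ → 0. For t < 0 this gives $\Gamma_n(t)\to1$. For t > 0 it gives $\Gamma_n(t)\to2\Phi(-t/u)$, read as 0 if u = 0.

*Step 3: integration.* For t > 0, Azuma's inequality for supermartingales gives $\Gamma_n(t)\le e^{-t^2/(2K^2)}$. For t < 0, always choosing one row of entropy η gives $1-\Gamma_n(t)\le\min\{1,u^2/t^2\}$. By dominated convergence, (6) tends to 0 if u = 0, and otherwise to

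$$\frac{2(u^2-l^2)}{(u+l)\sqrt{2\pi}}=(u-l)\sqrt{2/\pi}. \qquad ■$$

**Proof of Proposition 6.3(a):** Two claims are needed.

**Claim 1:** Let ρ ≤ x be a flow and $D\subseteq\mathbf H$. There is a flow y ≤ ρ that vanishes on D and satisfies

$$|\rho|-|y|\le\sup_\sigma P_\sigma(\text{play passes through }D).$$

*Proof of Claim 1:* Let v(h) be the infimum, over examiners σ consistent with h, of the $\rho_\sigma$-measure of the plays that extend h and have no prefix in D. Then v ≤ ρ, and v = 0 on D. An examiner's choices after different actions can be made separately, so

$$v(h)=\sum_a\min_b v(hab).$$

Put $y(h^0)=v(h^0)$ and $y(ha)=y(h)\min_bv(hab)/v(h)$, read as 0 if v(h) = 0. By induction y ≤ v, and y is a flow. Finally, $|\rho|-|y|=\sup_\sigma\rho_\sigma(\text{play passes through }D)$, and $\rho_\sigma\le P_\sigma$. //

**Claim 2:** Let κ(n), n ≥ 1, be nondecreasing with values in {1,2,4,…}. Suppose that, for every examiner and every n, a strategy gives positive probability to at most $2^{\kappa(n)}$ histories of length n. Then it has a purification q with $\mathrm{Ent}(q^{[n]})\le6\kappa(n)$ for all n.

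*Proof of Claim 2:* The dates with $\kappa(n)=2^j$ form an interval, called block j, which may be empty or infinite. For each nonempty block define an auxiliary strategy, enlarging the opponents' finite action set as needed. At a preliminary date the opponents name a history of positive weight ending just before the block. The player then follows her continuation strategy from that history for the length of the block, and afterwards plays a fixed action.

Against any examiner this strategy has at most $2^{2^j}$ plays. By Proposition 5.3(c), it has a purification with entropy at most $3\cdot2^j$.

Draw one plan for each block, independently. In each block, follow that plan's response to the history so far. By independence the weights multiply across blocks, so this purifies the original strategy. The first n dates depend only on the draws with $2^j\le\kappa(n)$, whose total entropy is at most 6κ(n). //

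Now fix a power of two $d\ge\max\{1,2\log|A_i|\}$. For j ≥ 0 put

$$w_j=2^{-j}+1/\psi(2^j/d),\qquad \bar w=\sum_jw_j\in[1,\infty).$$

For r ≥ 1 define

$$\kappa_r(n)=\min\{2^j:G_n(2^j)\le2^{-r}w_j\}.$$

This is finite because $G_n$ vanishes for large arguments. It is nondecreasing in n because $G_n$ is.

Let $D_r$ be the set of histories h, of any length n ≥ 1, with $x(h)<2^{-\kappa_r(n)}$. The events $\{S_n>2^j\}$ increase with n. Grouping dates by the value of $\kappa_r(n)$ therefore gives, for every σ,

$$P_\sigma(\text{play passes through }D_r)\le\sum_j2^{-r}w_j=2^{-r}\bar w .$$

Apply Claim 1 to x and $D_1$, then to the remainder and $D_2$, and so on. This writes $x=\sum_{r\ge1}y_r$, with $y_r=0$ on $D_r$. A random index R with $\Pr(R=r)=|y_r|$ satisfies $\Pr(R>r)\le2^{-r}\bar w$ for all r ≥ 0. It follows that

$$\mathrm{Ent}(R)\le\mathbb ER\le2\bar w,\qquad \Pr(2^{-R}<p)\le2\bar wp\quad\text{for all }p\ge0. \tag{7}$$

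If h has length n and $y_r(h)>0$, then $x(h)\ge2^{-\kappa_r(n)}$. At most $2^{\kappa_r(n)}$ such histories are consistent with any one examiner. So Claim 2 applies to $y_r/|y_r|$ whenever $|y_r|>0$. Mixing the resulting purifications according to R gives a purification q of f with

$$\mathrm{Ent}(q^{[n]})\le2\bar w+6\,\mathbb E\kappa_R(n).$$

If $\kappa_R(n)>2^j$, then $2^{-R}<G_n(2^j)/w_j$. By (7),

$$\mathbb E\kappa_R(n)=1+\sum_j2^j\Pr(\kappa_R(n)>2^j)\le1+2\bar w\sum_j2^jG_n(2^j)/w_j .$$

Split the last sum at $2^j=dn$.

- If $2^j\le dn$, then $1/w_j\le\psi(n)$. Since $G_n$ is nonincreasing, $\sum_j2^jG_n(2^j)\le2L_n\le2C_n(f)$. These terms contribute at most $2\psi(n)C_n(f)$.
- If $2^j>dn$, then $G_n(2^j)\le|A_i|^n2^{-2^j}\le2^{-2^{j-1}}$ and $1/w_j\le2^j$. These terms contribute at most $\sum_j4^j2^{-2^{j-1}}$, a finite constant.

This proves (3). ■

**Proof of Proposition 6.3(b):** For j ≥ 2 put

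$$\lambda_j=1/\psi(2^j),\qquad\Lambda_j=1+\sum_{k=2}^j\lambda_k,\qquad p_j=\lambda_j/\sqrt{\Lambda_j}.$$

Then $\Lambda_J\to\infty$ and $\sum_{j\le J}p_j\le2\sqrt{\Lambda_J}$.

*The strategy.* Window j ≥ 2 consists of the dates $2^{j-1}+1,\dots,2^j$. The opponent makes an *offer* in window j if he does not play OUT at its first date. Suppose an offer is made and the player has accepted no earlier offer. She then *accepts* with probability $\min\{1,p_j/m\}$, where m is one minus the sum of the $p_k$ over the offers she has declined. Accepting means tossing at each of the remaining $\ell_j=2^{j-1}-1\ge2^{j-2}$ dates of the window.

At all other dates, and at histories of weight zero, she plays OUT. This strategy f is balanced. At a history of positive weight with no acceptance, x(h) = m.

*Each horizon separately is cheap.* Fix an examiner and the horizon $2^j$. At most one history of positive probability has no acceptance. For each k ≤ j, at most $2^{\ell_k}$ such histories have an acceptance in window k, and their total probability is at most $p_k$. Hence

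$$G_{2^j}(t)\le2^{-t}+\sum_{k=2}^j\min\{p_k,2^{\ell_k-t}\}.$$

The k-th summand has integral at most $p_k\ell_k+\log e$. By Proposition 5.3(a),

$$C_{2^j}(f)\le3j+\sum_{k=2}^j2^kp_k. \tag{8}$$

*Each plan is expensive at most horizons.* Let q be a purification. Almost every plan s has s(h) = 1 only where x(h) > 0. For such a plan, let Q(s) be the set of windows in which it accepts after some history consistent with it.

Suppose the opponent makes offers exactly in the windows outside Q(s). The plan declines them all, and the weight m stays positive. So $\sum_{j\notin Q(s)}p_j\le1$. Writing $\pi_j=q\{s:j\in Q(s)\}$, we obtain $\sum_jp_j(1-\pi_j)\le1$. Therefore

$$\sum_{j=2}^J\lambda_j(1-\pi_j)\le\sqrt{\Lambda_J}. \tag{9}$$

If $j\in Q(s)$, then s(h) = 1 for some h of length $2^j$ with $x(h)\le2^{-\ell_j}$. The restriction of s to the first $2^j$ dates then has probability at most $2^{-\ell_j}$. Hence

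$$\mathrm{Ent}(q^{[2^j]})\ge2^{j-2}\pi_j. \tag{10}$$

*The contradiction.* Suppose (3) holds. By (8), (10) and $\lambda_j\le1$,

$$\lambda_j\pi_j\le4K\,2^{-j}\Big(1+3j+\sum_{k=2}^j2^kp_k\Big).$$

Summing over j gives $\sum_{j=2}^J\lambda_j\pi_j\le4K(7+4\sqrt{\Lambda_J})$. Adding (9) yields

$$\Lambda_J-1\le28K+(16K+1)\sqrt{\Lambda_J},$$

which is false for large J. ■
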